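# Parameter-uniform convergence of discrete controls and active sets in $\mathrm L^1$-sparse elliptic control with smooth data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for box-constrained elliptic control with an $\mathrm L^1$-cost are designed to be robust in the mesh size $h$, the Tikhonov parameter $\alpha$ and the sparsity parameter $\beta$. We ask whether the discrete solution that they return is robust as well. We consider Poisson and convection-diffusion equations on convex polytopes in two and three dimensions, with constant bounds, Lipschitz source and divergence-free wind, and a desired state in $C^{2,s}$. The discretization uses mass-lumped linear elements on quasi-uniform meshes and includes standard finite differences.

If the desired state is discretized consistently, we prove that the controls converge in $L^2$ at a rate $h^\nu$, uniformly in $\alpha\ge0$ and $\beta\ge0$. Nothing is assumed about the solution. The exponent $\nu>0$ is not explicit. Under a checkable nondegeneracy condition on the data, the active sets converge too, uniformly for $\alpha\le1$. Without consistency, convergence can fail. As an application, for nondegenerate data and $\beta>0$, the factorized Schur complement approximation at the optimal active set loses robustness whenever the problem with $\alpha=0$ has a singular region.

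## 1. Introduction

An $\mathrm L^1$-term in the cost of a PDE-constrained optimization problem makes the control vanish on part of the domain, and so indicates where actuators should be placed [14]. Together with box constraints, it divides the domain into five sets: the control is zero, sits at one of the two bounds, or lies in one of the two intervals between. Semismooth Newton methods compute this partition along with the control.

Porcelli, Simoncini and Stoll [12] developed preconditioners for these methods, building on [11, 13], with the goal of robustness in $h$, $\alpha$ and $\beta$. Their tables suggest a second kind of robustness. On three successive grids for a two-dimensional Poisson problem, the percentage of zero control entries is 3.5, 4.3, 4.7 for $\alpha=10^{-2}$, and 35.6, 36.2, 36.4 for $\alpha=10^{-6}$. It settles as quickly for the small value of $\alpha$ as for the large one. This raises the question studied here: *do the discrete controls and their five index sets converge uniformly in $\alpha$ and $\beta$?*

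The general error bounds for the control deteriorate as $\alpha\to0$ [3, 18]. To our knowledge, all rates that survive this limit rest on a hypothesis about the unknown solution for $\alpha=0$. One such hypothesis is a measure condition on the adjoint state, which forces the control to be bang-off-bang [5, 16, 18]. Another combines a measure condition on one part of the domain with a source condition on the rest [4, 17]. Without them, the standard argument gives only weak convergence of the discrete controls at $\alpha=0$.

The main difficulty comes from *singular regions*, where the adjoint state does not determine the control. Already in one dimension such a region may be approached through infinitely many switchings, as in Fuller's example [6].

We answer the question positively for smooth, consistently discretized data, with a nondegeneracy condition on the data in the case of the index sets. The proof rests on a fractional regularity bound for the discrete controls that is uniform in all three parameters. For second-order equations with a monotone nonlinearity, such bounds follow from the $L^1$-contraction of Brezis and Strauss [2]. Our equation has order four and no maximum principle, and Proposition 3.4 supplies a local substitute. We also use two existing ideas: energy estimates for dead cores of higher-order equations, due to Bernis [1], and the mean porosity of Koskela and Rohde [9]. For porosity in second-order free boundary problems, see [8].

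Section 2 describes the problem and its discretization. Section 3 contains the local estimates, and Section 4 the regularity and convergence theorems. Section 5 applies them to the preconditioner of [12]. Section 6 works out a test problem which shows that the discretization of the desired state matters.

### Notation

Upright letters denote functions and italic letters nodal vectors. The norm of $L^2(\Omega)$ is $\|\cdot\|$, and $|E|$ is the measure of $E$. Balls $B_r$ are closed. A statement about a vector "in $B_r$", or a sum over $B_r$, refers to the nodes in $B_r$. The constants $c,C>0$ never depend on $h$ or $\alpha$. They depend on $\beta$ only in Section 5.

## 2. Model problems

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded open convex polytope. Let $\mathrm A=-\varepsilon\Delta+\mathrm w\cdot\nabla$, where $\varepsilon>0$ is fixed and $\mathrm w$ is Lipschitz and divergence free. Given constants $a<0<b$ and parameters $\alpha,\beta\ge0$, we minimize

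$$
\tfrac12\|\mathrm y-\mathrm y_d\|^2+\tfrac\alpha2\|\mathrm u\|^2+\beta\|\mathrm u\|_{L^1}
\quad\text{subject to}\quad \mathrm{Ay}=\mathrm u+\mathrm f,\quad \mathrm y\in H_0^1(\Omega),\quad a\le \mathrm u\le b. \tag{2.1}
$$

We assume that $\mathrm f$ is Lipschitz and that $\mathrm y_d\in C^{2,s}(\overline\Omega)$ with $0<s\le1$. The desired state need not vanish on $\partial\Omega$. We set

$$
\mathrm g=\mathrm{Ay}_d-\mathrm f\in C^{0,s}(\overline\Omega),\qquad \mathcal C=\{a,0,b\}.
$$

The solution operator $T=\mathrm A^{-1}$ and its adjoint map $L^2(\Omega)$ boundedly into $H^2\cap H^1_0\subset C(\overline\Omega)$. Let $\Phi_{\alpha,\beta}(t)$ be the set of minimizers of $\frac\alpha2v^2+\beta|v|-tv$ over $v\in[a,b]$. The optimality conditions are standard.

**Theorem 2.1** (see [14, 18]). *Problem (2.1) has a unique solution. It is characterized by $\mathrm u\in\Phi_{\alpha,\beta}(\mathrm p)$ a.e., where $\mathrm p=T^*(\mathrm y_d-T(\mathrm u+\mathrm f))$.*

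If $v\in\Phi_{\alpha,\beta}(t)$ and $v'\in\Phi_{\alpha',\beta'}(t')$, monotonicity of subdifferentials gives

$$
(t-t')(v-v')\ge\alpha(v-v')^2-C\big(|\alpha-\alpha'|+|\beta-\beta'|\big)|v-v'|. \tag{2.2}
$$

Moreover,

$$
v\notin\mathcal C\quad\Longrightarrow\quad t=\alpha v+\beta\operatorname{sign}v. \tag{2.3}
$$

The five sets of a control $\mathrm u$ are

$$
\mathcal A_a=\{\mathrm u=a\},\quad \mathcal I_-=\{a<\mathrm u<0\},\quad \mathcal A_0=\{\mathrm u=0\},\quad \mathcal I_+=\{0<\mathrm u<b\},\quad \mathcal A_b=\{\mathrm u=b\}.
$$

The inactive set is $\mathcal I=\mathcal I_-\cup\mathcal I_+$. The problem with $\alpha=0$ has a *singular region* if $|\mathcal I|>0$.

### 2.1. The discrete problem

Take a family of shape-regular, quasi-uniform simplicial meshes whose maximal diameter $h\le1$ tends to zero. Let $\phi_i$ be the hat function of the interior node $x_i$, and set

$$
L_{ij}=\int_\Omega\varepsilon\nabla\phi_j\cdot\nabla\phi_i+(\mathrm w\cdot\nabla\phi_j)\phi_i,\qquad m_i=\int_\Omega\phi_i,\qquad M=\operatorname{diag}(m_i).
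$$

Write $(v,z)_h=v^TMz$ and $f_i=\mathrm f(x_i)$. For a discrete desired state $y_d$, we minimize

$$
\tfrac12\|y-y_d\|_h^2+\sum_i m_i\big(\tfrac\alpha2u_i^2+\beta|u_i|\big)
\quad\text{subject to}\quad Ly=M(u+f),\quad a\le u_i\le b. \tag{2.4}
$$

This is the setting of [12] with $\bar M=M$. Their streamline upwind discretization, for which $\bar M\ne M$, is not covered. On the standard (Kuhn) triangulation of a uniform grid in the unit square or cube, with $\mathrm A=-\Delta$, (2.4) is their finite difference Poisson problem.

Let $K=M^{-1}L^T$, whose adjoint with respect to $(\cdot,\cdot)_h$ is $K^*=M^{-1}L$. The discrete adjoint state solves $Kp=y_d-y$. Eliminating $y$ gives

$$
K^*Kp+u=g,\qquad u_i\in\Phi_{\alpha,\beta}(p_i),\qquad g:=K^*y_d-f. \tag{2.5}
$$

By (2.2), $u_i>u_j$ implies $p_i\ge p_j$. Hence the following holds.

**(M)** For every $\gamma\in\mathbb R$ and every nonempty set of nodes, there is a $t$ between the extreme values of $p$ on the set such that, on this set, $p_i\ge t$ where $u_i>\gamma$ and $p_i\le t$ where $u_i\le\gamma$.

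A vector $v$ is identified with its piecewise linear function. We also write $\bar v$ for the function equal to $v_i$ on the barycentric dual cell $D_i$ of each interior node, and to zero elsewhere in $\mathbb R^d$. Here $|D_i|=m_i$ and $D_i\subset B_h(x_i)$.

The discrete index sets are the five sets of $\bar u$. For $\alpha>0$ they agree with those of [12] at the solution, except that nodes with $p_i=\alpha b+\beta$ or $p_i=\alpha a-\beta$ are inactive there. Our results hold with either convention.

### 2.2. Properties of the discrete operator

Since $\operatorname{div}\mathrm w=0$, we have

$$
(Kq)_i=m_i^{-1}\int_\Omega\varepsilon\nabla q\cdot\nabla\phi_i-(\mathrm w\cdot\nabla q)\phi_i .
$$

We use this formula also for piecewise linear $q$ with nonzero boundary values. Its diffusion part annihilates affine functions. Summing over the neighbours of $x_i$, we therefore have

$$
(Kq)_i=\sum_jK_{ij}(q_j-q_i),\qquad |K_{ij}|\le Ch^{-2},\qquad\Big|\sum_jK_{ij}(x_j-x_i)\Big|\le C. \tag{2.6}
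$$

For $v$ vanishing on $\partial\Omega$,

$$
(Kv,v)_h=\varepsilon\|\nabla v\|^2,\qquad \|\nabla v\|_{L^4}\le C\|\nabla v\|^{1-d/4}\|Kv\|_h^{d/4}. \tag{2.7}
$$

The inequality is a standard discrete Gagliardo–Nirenberg estimate (compare [7]), and we recall its proof. Let $\Delta_h$ be the finite element Laplacian. The identity in (2.7) and Poincaré's inequality give $\|\nabla v\|+\|\Delta_hv\|\le C\|Kv\|_h$. Let $\mathrm z\in H^2\cap H_0^1$ solve $\Delta\mathrm z=\Delta_hv$, so that $v$ is the Ritz projection of $\mathrm z$. Interpolation and inverse estimates yield

$$
\|\nabla(v-\mathrm z)\|+h^{d/4}\|\nabla(v-\mathrm z)\|_{L^4}\le Ch\|\Delta_hv\|\le C\|\nabla v\|.
$$

The continuous inequality for $\nabla\mathrm z$ now gives (2.7). By Morrey's inequality we also obtain

$$
\|v\|_\infty\le C\|Kv\|_h. \tag{2.8}
$$

### 2.3. Discretizing the desired state

We call $y_d$ *consistent* if

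$$
\sum_im_i|y_{d,i}-\mathrm y_d(x_i)|^2\le Ch^2,\qquad |g_i-\mathrm g(x_i)|\le Ch^s\quad\text{when }\operatorname{dist}(x_i,\partial\Omega)>h. \tag{2.9}
$$

Two choices are consistent.

- **Nodal values on the standard uniform grid.** This follows from Taylor expansion.
- **The Ritz projection on any of our meshes.** Take the interior values of the Galerkin approximation of $\mathrm y_d$ for the operator $\mathrm A$, with interpolated boundary values. Céa's lemma gives the first bound. The second holds because $(K^*y_d)_i=m_i^{-1}\int(\mathrm{Ay}_d)\phi_i$ at nodes without boundary neighbours.

## 3. Local estimates for the optimality system

This section uses only the equation in (2.5), the monotone relation between $u$ and $p$, and (2.6)–(2.7). Its constants depend only on $\Omega$, $\mathrm A$ and the mesh constants.

A ball $B_r\subset\Omega$ is *admissible* if it is centred at a node and $8h\le r\le1$. Its nodes have total mass at most $Cr^d$. The nodes in any ball $B_\rho\subset\Omega$ centred at a node have total mass at least $c\rho^d$.

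For an admissible ball, let $\eta$ be the rescaling of a fixed smooth cutoff, with $0\le\eta\le1$, $\eta=1$ on $B_{r/2}$ and support in $B_{3r/4}$. Define

$$
[p]_r=\max_{x_i\ne x_j\in B_{r/2}}\frac{|p_i-p_j|}{(|x_i-x_j|/r)^{1/4}}.
$$

**Proposition 3.1.** *For every admissible ball and every $t\in\mathbb R$,*

$$
c\,[p]_r^2+r^{4-d}\sum_im_i\eta_i^4(u_i-g_i)(p_i-t)\le C\max_{B_r}|p-t|^2 .
$$

*Proof.* Put $q=p-t$, so that $Kq=Kp$. Products below are taken nodewise. By (2.5), the sum equals $-(Kq,K(\eta^4q))_h$. Properties (2.6)–(2.7) are preserved when $B_r$ is dilated to unit size. By homogeneity, it therefore suffices to prove

$$
(Kq,K(\eta^4q))_h\ge c[q]_1^2-C\qquad\text{when } r=1,\quad h\le\tfrac18,\quad |q|\le1\text{ in }B_1 .
$$

Let $G_i=h^{-1}\max_j|q_j-q_i|$, with $j$ ranging over the neighbours of $i$. Set $X=\|\eta^2Kq\|_h$ and $Y=\|\eta G\|_h$. For a smooth function $\psi$,

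$$
K(\psi q)_i-\psi_i(Kq)_i=q_i(K\psi)_i+\sum_jK_{ij}(\psi_j-\psi_i)(q_j-q_i).
$$

Call this commutator $R^{(k)}_i$ when $\psi=\eta^k$. It vanishes outside $B_{7/8}$, and in $B_{7/8}$ we have $hG_i\le2$ and $h^2|(Kq)_i|\le C$. Taylor expansion and (2.6) give

$$
|R_i^{(1)}|\le C(1+G_i),\qquad |R_i^{(k)}|\le C(\eta_i+h)^{k-2}(1+\eta_iG_i)\quad(k=2,4).
$$

Since $\eta_i|q_j-q_i|\le|\eta_jq_j-\eta_iq_i|+Ch$, we obtain

$$
Y^2\le C\big(1+\|\nabla(\eta q)\|^2\big)\le C\big(1+(K(\eta q),\eta q)_h\big)\le C(1+X+Y).
$$

Thus $Y^2\le C(1+X)$. Using $(\eta_i+h)^2|(Kq)_i|\le2\eta_i^2|(Kq)_i|+C$, we find

$$
(Kq,K(\eta^4q))_h\ge X^2-C(1+X)(1+Y)\ge\tfrac12X^2-C.
$$

Finally, $v=\eta^2q$ satisfies $\|v\|_h\le C$ and $\|Kv\|_h\le C(1+X)$. By (2.7), $\|\nabla v\|_{L^4}\le C(1+X)$. Morrey's inequality, with exponent $1-d/4\ge1/4$, gives $[q]_1\le C(1+X)$. ∎

For a given admissible ball and a number $\gamma$, we write

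$$
\omega=\operatorname{osc}_{B_r}p,\qquad\Gamma=\max_{B_r}|g-\gamma|.
$$

**Proposition 3.2.** *The following estimates hold.*

*i) $[p]_r\le C(\omega+r^4\Gamma)$.*

*ii) Let $\lambda\ge0$. If $u-\gamma\ge-\lambda$ throughout $B_r$, or $u-\gamma\le\lambda$ throughout $B_r$, then*

$$
r^{-d}\sum_{B_{r/2}}m_i|u_i-\gamma|\le C(\lambda+\Gamma+r^{-4}\omega).
$$

*Proof.* i) Choose $t$ by (M) for the nodes in $B_r$. Then $|p-t|\le\omega$ and $(u_i-g_i)(p_i-t)\ge-\Gamma\omega$ in $B_r$. Apply Proposition 3.1.

ii) The two cases are symmetric, so assume the first. For $\omega'>\omega$ take $t=\min_{B_r}p-\omega'$. Then $\omega'\le p-t\le2\omega'$ in $B_r$, and

$$
(u_i-g_i)(p_i-t)\ge\omega'(u_i-\gamma+\lambda)-2\omega'(\Gamma+\lambda).
$$

Apply Proposition 3.1, divide by $r^4\omega'$, and let $\omega'\downarrow\omega$. ∎

The next result is a discrete dead-core estimate with a tolerance $\delta$.

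**Proposition 3.3.** *There is a constant $c_*\in(0,4^{-4}]$ with the following property. Let $q=p-t$, $\lambda>0$ and $\delta\ge0$. Suppose that in an admissible ball $B_r$,*

$$
(u_i-g_i)q_i\ge\lambda(|q_i|-\delta),\qquad|q_i|\le c_*\lambda r^4 .
$$

*Then $|q|\le C(\delta+\lambda h^4)$ in $B_{r/2}$. If $\delta=0$, then $q=0$ in $B_{r/4}$.*

*Proof.* By (2.5) and (2.6), whenever $B_{2h}(x_i)\subset\Omega$,

$$
|u_i-g_i|\le C_0h^{-4}\max_{B_{2h}(x_i)}|q|. \tag{3.1}
$$

Let $\Lambda>\max\{1,8^4C_0\}$ be a large constant. Suppose that $|q|\le N$ in an admissible ball $B_\ell(x_i)\subset B_r$, where $\lambda\ell^4=\Lambda N$ and $\Lambda\delta\le N$. Proposition 3.1 gives, with constants independent of $\Lambda$,

$$
[q]_\ell\le CN,\qquad\ell^{-d}\sum_{B_{\ell/2}(x_i)}m_j|q_j|\le CN/\Lambda .
$$

If $|q_i|>N/2$, the first bound implies $|q|\ge N/4$ in $B_{c\ell}(x_i)$. This contradicts the second bound once $\Lambda$ is large. We fix such a $\Lambda$, and conclude that $|q_i|\le N/2$.

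Set $N_j=2^{-j}c_*\lambda r^4$ and $\ell_j=(\Lambda N_j/\lambda)^{1/4}$. Choose $c_*$ so that $\sum_{j\ge0}\ell_j=r/2$, which implies $c_*\le4^{-4}$. As long as

$$
N_j\ge\max\{\Lambda\delta,\ \lambda(8h)^4/\Lambda\},
$$

the preceding step improves the bound $N_j$ to $N_{j+1}$, at the cost of reducing the radius by $\ell_j$. Hence $|q|$ is bounded by this maximum in $B_{r/2}$.

If $\delta=0$, (3.1) then gives $|u_i-g_i|<\lambda$ in $B_{r/4}$. The hypothesis forces $q_i=0$ there. ∎

We can now remove the one-sided bound from Proposition 3.2 ii). The equation alone says that $u-g$ is small in a weak sense where $p$ is nearly constant. The next result says that it is small in $L^1$, whatever the monotone relation between $u$ and $p$ may be.

**Proposition 3.4.** *For every admissible ball and every $\gamma\in\mathbb R$,*

$$
r^{-d}\sum_{B_{r/4}}m_i|u_i-\gamma|\le C(\Gamma+r^{-4}\omega).
$$

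*Proof.* Subtracting $\gamma$ from $u$ and $g$, we assume $\gamma=0$. It suffices to bound the left-hand side by $C\lambda$ for every $\lambda>\max\{\Gamma,\omega/(c_*r^4)\}$.

If $u\le2\lambda$ throughout $B_r$, or $u\ge-2\lambda$ throughout $B_r$, Proposition 3.2 ii) applies. Otherwise define, over the nodes in $B_r$,

$$
t_-=\max\{p_i:u_i<-2\lambda\},\qquad t_+=\min\{p_i:u_i>2\lambda\}.
$$

Monotonicity gives $0\le\delta:=t_+-t_-\le\omega$. With $q=p-t_-$, we have in $B_r$:

- if $q_i<0$, then $u_i<-2\lambda$, so $u_i-g_i\le-\lambda$;
- if $q_i>\delta$, then $u_i>2\lambda$, so $u_i-g_i\ge\lambda$;
- if $0<q_i\le\delta$, then $u_i\ge-2\lambda$, so $u_i-g_i\ge-3\lambda$.

In all cases $(u_i-g_i)q_i\ge\lambda(|q_i|-4\delta)$. Since $|q|\le\omega\le c_*\lambda r^4$, Proposition 3.3 yields

$$
|q|\le C(\delta+\lambda h^4)\quad\text{in }B_{r/2}. \tag{3.2}
$$

Let $\ell=(\delta/\lambda)^{1/4}\le r/4$. If $\ell\ge8h$, then for every node $z\in B_{r/4}$, Proposition 3.2 i) on $B_\ell(z)$ and (3.2) give $[p]_\ell\le C\delta$. Hence there is a constant $\theta\in(0,\frac12]$ such that

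$$
\ell\ge8h\quad\Longrightarrow\quad\operatorname{osc}_{B_{\theta\ell}(z)}p<\delta. \tag{3.3}
$$

If $\theta\ell<8h$, then $\delta\le C\lambda h^4$. In this case (3.1) and (3.2) give $|u|\le C\lambda$ in $B_{r/4}$.

If $\theta\ell\ge8h$, then by (3.3) the admissible ball $B_{\theta\ell}(z)$ cannot contain both a node with $u_i>2\lambda$ and one with $u_i<-2\lambda$. Proposition 3.2 ii) gives

$$
\sum_{B_{\theta\ell/2}(z)}m_i|u_i|\le C\ell^d(\lambda+\ell^{-4}\delta)\le C\lambda\ell^d .
$$

The nodes in $B_{r/4}$ are covered by $C(r/\ell)^d$ such balls, and summation completes the proof. ∎

## 4. Regularity and convergence

In this section and the next, $y_d$ is consistent. Constants may now also depend on the data and on the constants in (2.9).

### 4.1. Uniform regularity of the discrete controls

By (2.8), (2.9) and the bounds on $u$, there is an $H\ge1$, independent of $h,\alpha,\beta$, such that $\operatorname{osc}p\le H$ and

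$$
|g_i-g_l|\le H\rho^s\qquad\text{if }|x_i-x_l|\le\rho\text{ and }\rho\ge h,
$$

for nodes farther than $h$ from $\partial\Omega$.

Fix $r\in[8h,\frac1{16}]$. Let $r_j=4^jr$, and let $J$ be the first index with $r_J\ge\sqrt r$. Then $r_J<4\sqrt r\le1$. Write

$$
\omega_j(i)=\operatorname{osc}_{B_{r_j}(x_i)}p .
$$

A node farther than $2r_J$ from $\partial\Omega$ is called *flat* if $\omega_j(i)\le Hr_j^{4+s}$ for some $0\le j\le J$, and *steep* otherwise. Proposition 3.4 will control $u$ near the flat nodes. Among the steep nodes, every level set of $p$ is thin.

**Proposition 4.1.** *There is a $\kappa>0$, depending only on $\Omega$, $\mathrm A$ and the mesh constants, such that for every $t\in\mathbb R$ the set*

$$
E(t)=\{x_i\text{ steep}:\ |p_i-t|\le\omega_0(i)\}
$$

*satisfies $\sum_{x_i\in E(t)}m_i\le Cr^\kappa$.*

*Proof.* We may assume that $J$ is large and that $E=E(t)$ is nonempty. For $x_i\in E$, abbreviate $\omega_j=\omega_j(i)$. Then

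$$
\omega_J\le H\le r^{-5}\omega_0\le4^{10J}\omega_0 .
$$

Since $\omega_j$ is nondecreasing, at least $J/2$ indices $j\in\{1,\dots,J\}$ satisfy $\omega_j\le4^{20}\omega_{j-1}$.

For such an index, steepness and Proposition 3.2 i), with $\gamma=g_i$, give $[p]_{r_j}\le C\omega_{j-1}$ on $B_{r_j}(x_i)$. Here $C$ does not depend on $H$. There is a node $z\in B_{r_j/4}(x_i)$ with $|p(z)-t|\ge\omega_{j-1}/2$. For a suitable constant $\theta\in(0,\frac18]$,

$$
\operatorname{osc}_{B_{2\theta r_j}(z)}p\le\omega_{j-1}/8 .
$$

If $r\le\theta r_j$, every node $x_l\in B_{\theta r_j}(z)$ therefore has $|p_l-t|\ge\frac38\omega_{j-1}>\omega_0(l)$, and does not belong to $E$. Thus, for at least $J/4$ indices $j$, there is a point $z_j$ with

$$
\theta r_j\le\operatorname{dist}(z_j,E)\le|z_j-x_i|\le r_j. \tag{4.1}
$$

We conclude by the mean porosity argument of [9]. Take a Whitney decomposition of $\mathbb R^d\setminus E$ into cubes with disjoint interiors and $\operatorname{diam}Q\le\operatorname{dist}(Q,E)\le4\operatorname{diam}Q$ [15]. Keep the cubes of diameter at most one, which lie in a fixed bounded set. Let $Q^*$ be the concentric dilation of $Q$ by $30\sqrt d/\theta$, and put $F=\sum_Q\chi_{Q^*}$.

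By (4.1), a cube containing $z_j$ has diameter in $[\theta r_j/5,r_j]$, and its dilation contains $D_i$. One cube serves only boundedly many indices $j$. Hence $F\ge cJ$ on $D_i$.

For $k\ge2$, the Hardy–Littlewood maximal operator $\mathcal M$ has norm at most $Ck$ on $L^{k'}$, where $1/k+1/k'=1$ [15]. For $\psi\ge0$ it follows that

$$
\int F\psi=\sum_Q\int_{Q^*}\psi\le C\sum_Q\int_Q\mathcal M\psi\le Ck\|\psi\|_{L^{k'}} .
$$

So $\|F\|_{L^k}\le Ck$, and Chebyshev's inequality gives $\sum_Em_i\le(C_1k/J)^k$. Choose $k=J/(C_1\mathrm e)$ and use $J\ge\log_{16}(1/r)$. ∎

**Theorem 4.2.** *Let $y_d$ be consistent and $\sigma=\min\{\kappa,s/2\}$. For all $h$ and all $\alpha,\beta\ge0$, the solution of (2.4) satisfies:*

*i) $\|\bar u(\cdot+\xi)-\bar u\|_{L^1(\mathbb R^d)}\le C(|\xi|+h)^\sigma$ for all $\xi\in\mathbb R^d$;*

*ii) $\displaystyle\int_{\{x\in\Omega:\,|\bar p-t|\le r^5\}}|\bar u-\mathrm g|\le Cr^\sigma$ for all $t\in\mathbb R$ and $r\ge8h$.*

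*Proof.* In i), put $r=8(|\xi|+2h)$. Both claims are trivial for $r>1/16$, so assume $r\le1/16$. Points outside the cells of flat and steep nodes contribute at most $C\sqrt r$ to either integral.

For each $j$, cover the nodes that are flat at scale $r_j$ by $Cr_j^{-d}$ balls of radius $r_j/8$ centred at such nodes. Proposition 3.4 bounds $\sum m_l|u_l-g_l|$ over each doubled ball by $Cr_j^{d+s}$. Let $\mathcal F$ be the set of nodes within $r/8$ of a flat node. Then

$$
\sum_{\mathcal F}m_l|u_l-g_l|\le C\sum_{j=0}^Jr_j^s\le Cr^{s/2}. \tag{4.2}
$$

i) Let $x\in D_i$, with $x_i$ flat or steep, and let $x+\xi\in D_l$. Then $|x_l-x_i|\le r/8$. If $x_i$ is flat, we use

$$
|u_l-u_i|\le|u_l-g_l|+|u_i-g_i|+Hr^s .
$$

By (4.2), the flat cells contribute at most $Cr^{s/2}$.

For the steep cells, choose for each $\gamma\in(a,b)$ a level $t_\gamma$ by (M), applied to all nodes. If $\gamma$ lies strictly between $u_i$ and $u_l$, then $t_\gamma$ lies between $p_i$ and $p_l$, so $x_i\in E(t_\gamma)$. By Fubini's theorem and Proposition 4.1, the steep cells contribute at most

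$$
\int_a^b\sum_{x_i\in E(t_\gamma)}m_i\,d\gamma\le Cr^\kappa .
$$

ii) The flat cells contribute at most $Cr^{s/2}$, by (4.2) and (2.9). A steep node with $|p_i-t|\le r^5$ belongs to $E(t)$, so Proposition 4.1 bounds the rest. ∎

The proof uses only that $u$ is bounded and monotonically related to $p$. The theorem therefore also holds for any other finite convex cost $\sum_im_i\,\varphi(u_i)$ under the same box constraints.

### 4.2. Convergence of the controls

We compare the solution $u$ of (2.4) for parameters $(\alpha,\beta)$ with the solution $\mathrm u$ of (2.1) for possibly different parameters $(\alpha',\beta')$. Set

$$
\tau=h+|\alpha-\alpha'|+|\beta-\beta'|,\qquad\nu=\frac{\sigma}{8+\sigma}.
$$

**Theorem 4.3.** *If $y_d$ is consistent, then for all nonnegative $\alpha,\beta,\alpha',\beta'$,*

$$
\|\bar u-\mathrm u\|\le C\tau^\nu .
$$

*In particular, for equal parameters the error is at most $Ch^\nu$, uniformly in $\alpha\ge0$ and $\beta\ge0$. Moreover, $\mathrm u$ extended by zero satisfies $\|\mathrm u(\cdot+\xi)-\mathrm u\|_{L^1(\mathbb R^d)}\le C|\xi|^\sigma$.*

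*Proof.* For $\mathrm v\in L^2(\Omega)$, let $T_h\mathrm v=\bar z$, where $(Lz)_i=\int_{D_i}\mathrm v$. Finite element functions vanishing on $\partial\Omega$ satisfy $\|\phi-\bar\phi\|\le Ch\|\nabla\phi\|$. Strang's lemma and $H^2$-regularity then give

$$
\|T_h-T\|_{L^2\to L^2}\le Ch. \tag{4.3}
$$

We have $\bar p=T_h^*(\bar y_d-T_h(\bar u+\bar f))$. Put $e=\bar u-\mathrm u$. Both $T_h$ and $T_h^*$ depend only on averages over interior cells, so (2.9) and (4.3) give

$$
\bar p-\mathrm p=-T^*Te+\rho_h,\qquad\|\rho_h\|\le Ch. \tag{4.4}
$$

The inclusion $\bar u\in\Phi_{\alpha,\beta}(\bar p)$ holds a.e. in $\Omega$, including the boundary cells, where both functions vanish. Integrating (2.2) yields

$$
\|Te\|^2+\alpha\|e\|^2\le C\tau\|e\|. \tag{4.5}
$$

For equal parameters, (4.5) and the injectivity of $T$ show that $\bar u\rightharpoonup\mathrm u$ as $h\to0$. The translation estimate for $\mathrm u$ follows from Theorem 4.2 i) by weak lower semicontinuity.

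Return to general parameters, and assume $\tau\le1$ without loss of generality. Let $e_\delta$ be the mollification of $e$ at a scale $\delta\in[h,1]$. The function $e$ is bounded, so the two translation estimates give $\|e-e_\delta\|\le C\delta^{\sigma/2}$.

On $\Omega_\delta=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>\delta\}$, write $e=-\varepsilon\Delta Te+\operatorname{div}(\mathrm w\,Te)$ and move the derivatives to the mollifier. This gives $\|e_\delta\|_{L^2(\Omega_\delta)}\le C\delta^{-2}\|Te\|$. Since $|\Omega\setminus\Omega_\delta|\le C\delta$, (4.5) implies

$$
\|e\|\le C\delta^{\sigma/2}+C\delta^{-2}(\tau\|e\|)^{1/2}.
$$

Hence $\|e\|\le C(\delta^{\sigma/2}+\delta^{-4}\tau)$. Take $\delta=\tau^{2/(8+\sigma)}$. ∎

### 4.3. Convergence of the active sets

Convergence in $L^2$ does not distinguish a zero from a small nonzero value. For the index sets we need one more quantity, which depends only on the data:

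$$
\vartheta(\delta)=\big|\{x\in\Omega:\operatorname{dist}(\mathrm g(x),\mathcal C)\le\delta\}\big|.
$$

We call the data *nondegenerate* if $\vartheta(0)=0$. In that case $\vartheta(\delta)\to0$ as $\delta\to0$.

**Theorem 4.4.** *Let $y_d$ be consistent, $\alpha,\alpha'\in[0,1]$ and $\beta,\beta'\ge0$. Let $W\subset\Omega$ be the set of points that $\bar u$ and $\mathrm u$ assign to different ones of the five sets. With $\nu_1=\nu\sigma/12$,*

$$
|W|\le C\tau^{\nu_1}+2\vartheta(2\tau^{\nu_1}).
$$

*For nondegenerate data, all five sets therefore converge in measure, uniformly in these parameters.*

*Proof.* Put $r=\tau^{\nu/6}$. We may assume that $\tau$ is so small that $8h\le r\le1$ and $r^5\le\min\{-a,b\}$. For a function $\mathrm v$, let

$$
V(\mathrm v)=\{x\in\Omega:0<\operatorname{dist}(\mathrm v(x),\mathcal C)<r^5\}.
$$

By (2.3), on $V(\bar u)$ the function $\bar p$ is within $r^5$ of one of the six numbers $\alpha\gamma\pm\beta$, $\gamma\in\mathcal C$. Theorem 4.2 ii) gives $\int_{V(\bar u)}|\bar u-\mathrm g|\le Cr^\sigma$. Thus $|\bar u-\mathrm g|\le r^{\sigma/2}$ on $V(\bar u)$, apart from a subset of measure at most $Cr^{\sigma/2}$. Consequently,

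$$
|V(\bar u)|\le Cr^{\sigma/2}+\vartheta(2r^{\sigma/2}). \tag{4.6}
$$

The same argument covers the tied nodes mentioned in Section 2.1 if their cells are added to $V(\bar u)$.

Now keep $r$ fixed and apply (4.6) to the discrete solutions for $(\alpha',\beta')$ on finer and finer meshes. By Theorem 4.3, a subsequence converges to $\mathrm u$ a.e. The condition defining $V$ is open, so Fatou's lemma gives (4.6) for $V(\mathrm u)$.

At a point of $W$ with $|\bar u-\mathrm u|<r^5$, an element of $\mathcal C$ lies in the closed interval between the two values, and they do not both belong to $\mathcal C$. Therefore

$$
W\subset V(\bar u)\cup V(\mathrm u)\cup\{|\bar u-\mathrm u|\ge r^5\}.
$$

By Theorem 4.3, the last set has measure at most $C\tau^{2\nu}r^{-10}=Cr^2$. ∎

If $\mathrm g$ is analytic and nonconstant on a connected neighbourhood of $\overline\Omega$, then $\vartheta(\delta)\le C\delta^\mu$ for some $\mu>0$, by the Weierstrass preparation theorem. This applies to the Poisson test problems of [12], taken with $\mathrm f=0$. Their percentage of zero entries thus converges at an algebraic rate that is uniform in $\alpha\in[0,1]$ and $\beta\ge0$.

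Nondegeneracy cannot simply be omitted. Take $\mathrm y_d=\mathrm f=0$, $\alpha=\beta=0$, and the consistent desired state defined by $g_i=h$. Then $\mathrm u=0$, whereas $u_i=h$ at every node for $h<b$.

## 5. Preconditioning at the optimal active set

Let $\alpha>0$, and let $\Pi$ be the diagonal projector onto the inactive nodes of the solution of (2.4). The Schur complement and its factorized approximation in [12] are

$$
\mathbb S=\alpha LM^{-1}L^T+M\Pi,\qquad\widehat{\mathbb S}=(\sqrt\alpha L+M\Pi)M^{-1}(\sqrt\alpha L+M\Pi)^T .
$$

It is shown there that the eigenvalues of $\widehat{\mathbb S}^{-1}\mathbb S$ are at least $1/2$, and that they remain bounded as $\alpha\to0$ for a fixed mesh and a fixed active set. The largest eigenvalue is

$$
\lambda_{\max}=\max_{v\ne0}\frac{\alpha\|Kv\|_h^2+\|\Pi v\|_h^2}{\|(\sqrt\alpha K+\Pi)v\|_h^2}. \tag{5.1}
$$

Theorem 4.4 lets us follow it when the mesh, the parameter and the active set all change.

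**Theorem 5.1.** *Let $y_d$ be consistent and fix $\beta>0$. Let $\mathrm u_0$, $\mathrm p_0$ and $\mathcal I$ be the control, adjoint state and inactive set of (2.1) with $\alpha=0$.*

*i) If the data are nondegenerate and $|\mathcal I|>0$, then $\lambda_{\max}\to\infty$ along every sequence $(h,\alpha)\to(0,0)$ with $\alpha>0$.*

*ii) If $\big|\{x:\big||\mathrm p_0(x)|-\beta\big|\le\delta\}\big|\le C\delta$ for all $\delta>0$, then $\lambda_{\max}\le C$ for $0<\alpha\le1$ and $h\le\alpha^{3/2}$.*

*Proof.* i) Suppose that $\lambda_{\max}$ is bounded along a subsequence. Solve $(\sqrt\alpha K+\Pi)v=\sqrt\alpha\,\mathbf 1$, which is possible by (2.7), and put $z=Kv$. Then $z_i=1$ at the active nodes, and (5.1) gives

$$
\|z\|_h\le C,\qquad\|\Pi v\|_h\le C\sqrt\alpha .
$$

Along a further subsequence, $\bar z\rightharpoonup\mathrm z$. By (4.3) and the compactness of $T^*$, the functions $\bar v=T_h^*\bar z$ converge strongly to $\mathrm v=T^*\mathrm z\in H^2\cap H_0^1$.

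By Theorem 4.4, the discrete inactive sets converge to $\mathcal I$ in measure. Hence $\mathrm v=0$ a.e. on $\mathcal I$ and $\mathrm z=1$ a.e. on $\Omega\setminus\mathcal I$. The first and second derivatives of an $H^2$ function vanish a.e. on its zero set, so $\mathrm z=\mathrm A^*\mathrm v=0$ a.e. on $\mathcal I$. We have shown that

$$
\mathrm A^*\mathrm v=\chi_{\Omega\setminus\mathcal I}.
$$

Near $\partial\Omega$ we have $|\mathrm p_0|<\beta$, so $|\Omega\setminus\mathcal I|>0$. The strong maximum principle gives $\mathrm v>0$ in $\Omega$. This contradicts $\mathrm v=0$ on $\mathcal I$.

ii) Let $\mathrm u_\alpha$ solve (2.1) and put $e_0=\mathrm u_\alpha-\mathrm u_0$. We first recall the known bound $\|Te_0\|\le C\alpha$ [4, 17]. By (2.2), $\|Te_0\|^2\le C\alpha\|e_0\|_{L^1}$. The two adjoint states differ uniformly by at most $C\|Te_0\|$, so $e_0$ vanishes where $\big||\mathrm p_0|-\beta\big|>C(\alpha+\|Te_0\|)$. Hence $\|e_0\|_{L^1}\le C(\alpha+\|Te_0\|)$, and the bound follows.

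By (4.5), also $\|T(\bar u-\mathrm u_\alpha)\|\le Ch/\sqrt\alpha\le C\alpha$. Thus (4.4) gives $|\bar p-\mathrm p_0|\le C\alpha$ outside $\{|\rho_h|>\alpha\}$, a set of measure at most $Ch^2/\alpha^2\le C\alpha$. At inactive nodes $\big||p_i|-\beta\big|\le C\alpha$. By the hypothesis, their total mass is at most $C\alpha$.

Finally, let $z=(\sqrt\alpha K+\Pi)v$. Test $\sqrt\alpha v+K^{-1}\Pi v=K^{-1}z$ with $\Pi v$. By (2.7) and (2.8),

$$
\sqrt\alpha\|\Pi v\|_h^2\le(K^{-1}z,\Pi v)_h\le C\sqrt\alpha\,\|z\|_h\|\Pi v\|_h .
$$

Therefore $\|\Pi v\|_h+\sqrt\alpha\|Kv\|_h\le C\|z\|_h$, and (5.1) is bounded. ∎

## 6. A test problem

We now show that singular regions occur for analytic data, and that consistency cannot be dropped from Theorem 4.3. Let $\Omega=(0,1)^2$, $\mathrm A=-\Delta$, $\mathrm f=0$, and

$$
\mathrm y_d=\frac{b}{4\pi^2}\sin\pi x_1\sin\pi x_2,\qquad\text{so that}\qquad\mathrm g=\frac b2\sin\pi x_1\sin\pi x_2 .
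$$

We use nodal values for $y_d$ on two triangulations of a square grid with spacing $k$. In the *standard* mesh all diagonals are parallel. In the *alternating* mesh their directions form a checkerboard.

**Proposition 6.1.** *Let $B$ be the disc of radius $1/32$ about the centre of $\Omega$. There is a $\beta_0>0$ such that the following hold for $0<\beta\le\beta_0$ and $\alpha=0$.*

*i) The optimal control equals $\mathrm g$ on $B$. In particular, Theorem 5.1 i) applies on the standard meshes.*

*ii) On all sufficiently fine alternating meshes, $|\bar u-\mathrm u|\ge b/20$ a.e. on $B$.*

*Proof.* Both meshes have the five-point stiffness matrix. The masses are $k^2$ on the standard mesh, and alternately $\frac43k^2$ and $\frac23k^2$ on the other. The vector $y_d$ is an eigenvector of the stiffness matrix, so

$$
g_i=\varrho_k\,\frac{k^2}{m_i}\,\mathrm g(x_i),\qquad0<\varrho_k\le1,\quad\varrho_k\to1 .
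$$

Thus $0\le g_i\le\frac34b$. On fine meshes, also $g_i\ge b/8$ in the central disc of radius $1/4$, where $\mathrm g\ge b/4$.

The control $g$ is feasible and has state $y_d$. Comparing costs gives $\|y-y_d\|_h^2\le2\beta b$, so $\|p\|_\infty\le C\sqrt\beta$ by (2.8). Put $q=p-\beta$. We have $u_i=b$ where $q_i>0$, and $u_i\le0$ where $q_i<0$. In the central disc this gives

$$
(u_i-g_i)q_i\ge\tfrac b8|q_i| .
$$

For small $\beta$, apply Proposition 3.3 with $\delta=0$ on a ball of radius $1/5$ about a node nearest the centre. It gives $q=0$ in the concentric ball of radius $1/20$. By (2.5), on fine meshes $u_i=g_i$ for every cell that meets $B$.

The standard meshes are consistent, so Theorem 4.3 gives $\mathrm u=\mathrm g$ on $B$. The data are nondegenerate, and i) follows. On the alternating meshes, $\bar u$ is uniformly close to $\frac34\mathrm g$ or to $\frac32\mathrm g$ on each cell meeting $B$. Since $\mathrm g\ge b/4$ there, ii) follows. ∎

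For fixed $h$, the discrete and continuous controls both depend continuously on $\alpha\ge0$. The error on alternating meshes therefore does not tend to zero uniformly over $\alpha>0$ either. Replacing the nodal values of $\mathrm y_d$ by its Ritz projection restores uniform convergence. It costs one additional Poisson solve.

## 7. Conclusions

For smooth data and a consistent desired state, the mass-lumped discretization of the sparse control problem converges at an algebraic rate that is uniform in both regularization parameters. No source or measure condition on the solution is needed. For nondegenerate data and $\alpha\le1$, the five index sets converge uniformly as well. This shows that, for such data and $\beta>0$, a singular region destroys the robustness of the factorized Schur complement approximation at the computed solution.

The porosity argument gives a small exponent, and its best value remains open. Our constants also depend on the diffusion coefficient, and the proofs do not cover discretizations with $\bar M\ne M$. It would be useful to know whether the same estimates describe the iterates of interior point methods for this problem [10].

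## References

[1] F. Bernis, Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension $N$, *Comm. Partial Differential Equations* 9 (1984).

[2] H. Brezis and W. A. Strauss, Semi-linear second-order elliptic equations in $L^1$, *J. Math. Soc. Japan* 25 (1973).

[3] E. Casas, R. Herzog and G. Wachsmuth, Approximation of sparse controls in semilinear equations by piecewise linear functions, *Numer. Math.* 122 (2012).

[4] N. von Daniels, Tikhonov regularization of control-constrained optimal control problems, arXiv:1704.05797.

[5] K. Deckelnick and M. Hinze, A note on the approximation of elliptic control problems with bang-bang controls, *Comput. Optim. Appl.* 51 (2012).

[6] A. T. Fuller, Study of an optimum non-linear control system, *J. Electronics Control* 15 (1963).

[7] J. G. Heywood and R. Rannacher, Finite element approximation of the nonstationary Navier–Stokes problem. I, *SIAM J. Numer. Anal.* 19 (1982).

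[8] L. Karp, T. Kilpeläinen, A. Petrosyan and H. Shahgholian, On the porosity of free boundaries in degenerate variational inequalities, *J. Differential Equations* 164 (2000).

[9] P. Koskela and S. Rohde, Hausdorff dimension and mean porosity, *Math. Ann.* 309 (1997).

[10] J. W. Pearson, M. Porcelli and M. Stoll, Interior point methods and preconditioning for PDE-constrained optimization problems involving sparsity terms, arXiv:1806.05896.

[11] J. W. Pearson and A. J. Wathen, A new approximation of the Schur complement in preconditioners for PDE-constrained optimization, *Numer. Linear Algebra Appl.* 19 (2012).

[12] M. Porcelli, V. Simoncini and M. Stoll, Preconditioning PDE-constrained optimization with $\mathrm L^1$-sparsity and control constraints, arXiv:1611.07201.

[13] M. Porcelli, V. Simoncini and M. Tani, Preconditioning of active-set Newton methods for PDE-constrained optimal control problems, *SIAM J. Sci. Comput.* 37 (2015).

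[14] G. Stadler, Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices, *Comput. Optim. Appl.* 44 (2009).

[15] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970, Chapters I and VI.

[16] D. Wachsmuth, Robust error estimates for regularization and discretization of bang-bang control problems, *Comput. Optim. Appl.* 62 (2015).

[17] D. Wachsmuth and G. Wachsmuth, Regularization error estimates and discrepancy principle for optimal control problems with inequality constraints, *Control Cybernet.* 40 (2011).

[18] G. Wachsmuth and D. Wachsmuth, Convergence and regularization results for optimal control problems with sparsity functional, *ESAIM Control Optim. Calc. Var.* 17 (2011).
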